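# A short proof of quarter-integrality for the multiflow feasibility problem with demand graph $K_3+K_3$ and for the $K_{n,m}$-weighted maximization problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

Hirai proved that a feasible multiflow problem whose demand graph consists of two disjoint triangles has a 1/12-integral solution under the Euler condition. We give a short proof, which yields a 1/4-integral solution for every feasible instance with integer capacities and demands. It also yields, for integer capacities, a 1/4-integral optimum of the maximum multiflow problem weighted by the metric of a complete bipartite graph. We divide the capacity between the two classes of terminals by an extremal rule, bound the denominators of this division by one perturbation argument, and apply the Lovász–Cherkassky theorem to each part.

## 1 Introduction

Consider an undirected graph $G=(V,E)$ with capacity $c:E\to\mathbf R_+$ and a set $S\subseteq V$ of *terminals*. The other nodes are called *inner*. A *multiflow* assigns nonnegative values to simple paths joining distinct terminals, so that the *load* of each edge $e$, the total value of the paths using it, is at most $c(e)$. It is *$1/k$-integral* if all its values are multiples of $1/k$. For a simple *demand graph* $H=(S,R)$ and a demand $q:R\to\mathbf R_+$, the *feasibility problem* is:

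(1.1) Find a multiflow whose paths between $s$ and $t$ have total value $q(st)$ for every $st\in R$.

The *Euler condition* requires that $c$ and $q$ be integral and that, at every node, the incident capacities and demands have an even sum. The *fractionality* of $H$ is the smallest $k$, if there is one, such that all feasible instances with integral $c,q$ have $1/k$-integral solutions.

Lomonosov [9] showed that no such $k$ exists when $H$ has three disjoint edges. Classical results give fractionality at most 2 for all other graphs without isolated vertices, with one exception: the disjoint union $K_3+K_3$ of two triangles (see the account in [3, Section 1]). Its fractionality is at least 4 [12, p. 1275]. Karzanov [5] conjectured that it is finite and, further, that feasible instances satisfying the Euler condition have half-integral solutions. Hirai established the first conjecture.

**Theorem 1.1** ([3, Theorem 1.3])**.** *For $H=K_3+K_3$, every feasible instance of* (1.1) *satisfying the Euler condition has a $1/12$-integral solution.*

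Our purpose is to prove this theorem simply. We prove the following statement, which contains it because 4 divides 12.

**Theorem 1.2.** *For $H=K_3+K_3$, every feasible instance of* (1.1) *with integral $c$ and $q$ has a $1/4$-integral solution.*

By the lower bound above, the constant 4 is best possible.

**The maximization problem for $K_{n,m}$.** As in [3], we work with a maximization problem. Let $S$ be partitioned into nonempty sets $A$ and $B$. For a multiflow $f$, let $f_{AA}$, $f_{BB}$ and $f_{AB}$ be the total values of its paths with both ends in $A$, with both ends in $B$, and with one end in each. Weighting each path by the distance between its ends in the complete bipartite graph on $A,B$ gives the problem

$$\text{Maximize } w(f):=2f_{AA}+2f_{BB}+f_{AB}\ \text{ over the multiflows } f. \tag{1.2}$$

**Theorem 1.3.** *If $c$ is integral, then* (1.2) *has a $1/4$-integral optimal multiflow.*

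This contains [3, Theorem 1.4], which gives a 1/12-integral optimum when, in addition, the capacities at each inner node have an even sum.

**Earlier work and the present method.** The proof in [3] develops a duality theory on a two-dimensional tight span and reduces to inner nodes of degree four. It then performs several rounds of fractional splitting-off, with a case analysis of the dual solutions. Hirai extended this method in [4] to all weights whose tight span has dimension at most two.

Recently Liu, Li and Li [8, Section II-E] reported that Li and Liu have proved Karzanov's half-integrality conjecture. That result implies Theorem 1.2 by doubling, so the statement of Theorem 1.2 is not new. We know the work of Li and Liu only through [8], and therefore cannot compare our argument with theirs. We do not prove the half-integrality conjecture.

Our proof needs no dual solutions, degree reduction or splitting-off analysis. From flow theory it uses only the max-flow min-cut theorem and the Lovász–Cherkassky theorem, and the latter enters only after the denominators have been bounded. Several ingredients are borrowed:

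- The reduction of Theorem 1.2 to Theorem 1.3 is that of [3, Section 2.2].
- Passing to the sum and difference of two flows is the device used by Sakarovitch [11] and Seymour [13] for two commodities.
- The uncrossing of minimum cuts is standard. Describing a multiflow by a single bidirected flow is in the spirit of Karzanov's work on minimum cost multiflows [6, 7].
- Lemma 3.2 is the well-known bidirected form of Balinski's half-integrality argument [1].

What we add is the extremal choice in Section 3, together with the local description of minimum cuts in Lemma 2.3. These make the two-commodity device applicable to two classes of terminals.

Section 2 restates (1.2) as a problem of dividing the capacity and derives Theorem 1.2 from Theorem 1.3. Section 3 proves Theorem 1.3, and Section 4 comments on the limits of the method.

**Notation.** Parallel edges are allowed; loops play no role and are deleted. For $X\subseteq V$, let $\delta X$ be the set of edges with exactly one end in $X$. For $x\in\mathbf R^E$, put $d_x(X)=\sum_{e\in\delta X}x(e)$. We write $v$ for $\{v\}$. If $x\ge0$, then counting the contribution of each edge gives the usual inequalities

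$$d_x(X\cap Y)+d_x(X\cup Y)\le d_x(X)+d_x(Y), \tag{1.3}$$

$$d_x(X\setminus Y)+d_x(Y\setminus X)\le d_x(X)+d_x(Y). \tag{1.4}$$

A vector $x\in\mathbf R_+^E$ is *inner Eulerian* if it is integral and $d_x(v)$ is even for every inner node $v$. Inequalities, absolute values, maxima and roundings of vectors are taken coordinatewise.

## 2 The maximization problem and capacity allocations

For $s\in S$, an *$s$-cut* is a set $X\subseteq V$ with $X\cap S=\{s\}$. For $x\in\mathbf R_+^E$, let $\kappa_x(s)$ be the minimum of $d_x(X)$ over all $s$-cuts, and call the minimizers *$x$-minimum*. For $T\subseteq S$, put $\kappa_x(T)=\sum_{t\in T}\kappa_x(t)$.

**Theorem 2.1** (Lovász [10], Cherkassky [2])**.** *If $x$ is inner Eulerian, then there is an integral multiflow under capacity $x$ in which, for every $s\in S$, the paths with end $s$ have total value $\kappa_x(s)$.*

**Allocations.** An *allocation* is a pair $(x,y)$ of vectors in $\mathbf R_+^E$ with $x+y\le c$. Its *value* is $\kappa_x(A)+\kappa_y(B)$. An allocation of maximum value is called *optimal*.

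**Lemma 2.2.** *If some optimal allocation $(x,y)$ has $4x$ and $4y$ inner Eulerian, then* (1.2) *has a $1/4$-integral optimal multiflow.*

*Proof.* Let $f$ be any multiflow. Let $x'$ be the load of its paths having an end in $A$, and $y'$ the load of the remaining paths. A path with end $s$ leaves every $s$-cut, so
$$\kappa_{x'}(A)\ge 2f_{AA}+f_{AB},\qquad \kappa_{y'}(B)\ge 2f_{BB}.$$
Hence $w(f)$ is at most the value of the allocation $(x',y')$, and thus at most the value of $(x,y)$.

Now apply Theorem 2.1 to $4x$ and to $4y$, and divide by 4. This gives 1/4-integral multiflows $g$ under capacity $x$ and $g'$ under capacity $y$, with
$$w(g)\ge 2g_{AA}+g_{AB}=\kappa_x(A),\qquad w(g')\ge 2g'_{BB}+g'_{AB}=\kappa_y(B).$$
So $g+g'$ is an optimal multiflow under capacity $c$. □

**Linearization lemma.** A *conservation system* is a system of equations for $\xi\in\mathbf R^E$ of the form

$$\sum_{e\in\delta v}\sigma(v,e)\,\xi(e)=0\qquad(v\in U), \tag{2.1}$$

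where $U\subseteq V$ and each $\sigma(v,e)$ is $1$ or $-1$. The signs at the two ends of an edge need not be opposite. The next lemma shows that one such system, with at most one equation per node, locally controls the minimum cuts of a whole class of terminals.

**Lemma 2.3.** *Let $T\subseteq S$ and $x\in\mathbf R_+^E$. There are a conservation system, a solution $\xi$ of it, and a linear function $\ell$ on $\mathbf R^E$ such that:*

(1) *$0\le\xi\le x$ and $\ell(\xi)=\kappa_x(T)$.*

(2) *$\kappa_{|\xi'|}(T)=\ell(\xi')$ for every solution $\xi'$ that is sufficiently close to $\xi$ and vanishes wherever $x$ vanishes.*

We prove it in Section 2.2.

### 2.1 From maximization to feasibility

We derive Theorem 1.2 from Theorem 1.3. Take a feasible instance of (1.1) with $H=K_3+K_3$ and integral $c,q$. For $s\in S$, let $D(s)$ be the sum of the two demands at $s$, and attach a new leaf $s'$ to $s$ by an edge of capacity $D(s)$. Consider (1.2) with these six leaves as the terminals, $A$ and $B$ corresponding to the two triangles.

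Counting the ends of paths shows that every multiflow satisfies
$$w(f)+f_{AB}\le\sum_{s\in S}D(s).$$
A solution of (1.1) extends to a multiflow with $w(f)=\sum_sD(s)$. Hence every optimal multiflow has $f_{AB}=0$ and saturates the six new edges. For each triangle $stu$ of $H$, its paths between $s'$ and $t'$ then have total value
$$\tfrac12\bigl(D(s)+D(t)-D(u)\bigr)=q(st).$$
Deleting the leaves from a 1/4-integral optimum gives the required solution of (1.1).

### 2.2 Proof of the linearization lemma

Let $X$ be an $x$-minimum $s$-cut and $Y$ an $x$-minimum $t$-cut, with $s\ne t$. By (1.4), the $s$-cut $X\setminus Y$ and the $t$-cut $Y\setminus X$ are also $x$-minimum. So inclusionwise minimal $x$-minimum cuts of distinct terminals are disjoint, and we can make the following choice:

(2.2) $X_t$ $(t\in T)$ are pairwise disjoint $x$-minimum $t$-cuts whose union has maximum size.

Call an edge *interior* if its two ends lie in the same set $X_t$.

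**Construction.** For each $t\in T$, take a maximum flow from $t$ to $S\setminus t$ under capacity $x$ that uses each edge in at most one direction. By the max-flow min-cut theorem, it sends exactly $x(e)$ out of $X_t$ along each $e\in\delta X_t$.

Orient each edge $e$ inside $X_t$ along this flow, arbitrarily if it carries none, and let $\xi(e)$ be the amount it carries. On all non-interior edges put $\xi(e)=x(e)$. Let $U=\bigcup_{t\in T}(X_t\setminus t)$. Put $\sigma(v,e)=-1$ if $e$ is an interior edge directed into $v$, and $\sigma(v,e)=1$ otherwise. Flow conservation says that $\xi$ solves (2.1). Statement (1) holds with
$$\ell(\xi')=\sum_{t\in T}d_{\xi'}(X_t).$$

**Verification of (2).** Let $\xi'$ be as in (2), and put $x'=|\xi'|$. On a non-interior edge $e$, the number $\xi'(e)$ is close to $x(e)$, and is zero if $x(e)=0$. Hence:

(2.3) On the non-interior edges, $x'$ equals $\xi'$ and is close to $x$.

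In particular $\ell(\xi')=\sum_t d_{x'}(X_t)$, so it suffices to show that each $X_t$ is $x'$-minimum. We first compare $X_t$ with its subsets:

(2.4) $d_{x'}(X_t)\le d_{x'}(Y)$ for every $t\in T$ and every $t$-cut $Y\subseteq X_t$.

Add the equations (2.1) for $\xi'$ over the nodes of $Z=X_t\setminus Y\subseteq U$. The edges inside $Z$ cancel. By (2.3), each edge $e$ between $Z$ and $V\setminus X_t$ contributes $x'(e)$. Each edge $e$ between $Z$ and $Y$ contributes at least $-x'(e)$. Therefore $0\ge d_{x'}(X_t)-d_{x'}(Y)$, which is (2.4).

Now let $Y$ be an $x'$-minimum $t$-cut. For $s\in T\setminus t$, (2.4) gives $d_{x'}(X_s\setminus Y)\ge d_{x'}(X_s)$, so $Y\setminus X_s$ is $x'$-minimum by (1.4). Likewise $d_{x'}(X_t\cap Y)\ge d_{x'}(X_t)$, so $Y\cup X_t$ is $x'$-minimum by (1.3). We may thus assume that $Y$ contains $X_t$ and is disjoint from every other $X_s$. Then neither $\delta Y$ nor $\delta X_t$ contains an interior edge.

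If $Y\ne X_t$, then $d_x(Y)>d_x(X_t)$ by the maximality in (2.2). There are only finitely many such strict inequalities, and by (2.3) they all remain valid for $x'$ when $\xi'$ is close enough to $\xi$. This contradicts the $x'$-minimality of $Y$. So $Y=X_t$. □

## 3 Allocations of minimum height

From now on $c$ is integral. The *height* of an allocation $(x,y)$ is the vector $\max(x,y)\in\mathbf R^E_+$. The allocations form a compact set on which value and height are continuous. So the heights of the optimal allocations form a nonempty compact set. Fix an ordering of $E$, and let $h$ be the lexicographically smallest vector in this set.

Take an optimal allocation $(x,y)$ of height $h$. On each edge $e$, raise the smaller of $x(e),y(e)$ (either one, in a tie) to $\min\{h(e),c(e)-h(e)\}$. The result is an allocation of height $h$, and its value has not decreased. We may therefore assume that

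$$x(e),\,y(e)\in\{h(e),\ c(e)-h(e)\}\qquad(e\in E). \tag{3.1}$$

**Proposition 3.1.** *The vector $4h$ is inner Eulerian.*

Theorem 1.3 follows at once. Indeed, by (3.1) and Proposition 3.1, the vectors $4x$ and $4y$ are integral and congruent to $4h$ modulo 2. So both are inner Eulerian, and Lemma 2.2 applies.

**The idea of the proof.** Lemma 2.3 replaces $x$ and $y$ by solutions $\xi$ and $\eta$ of two conservation systems. In the variables $\xi+\eta$ and $\xi-\eta$, the combined system has at most two nonzero entries per column, so the solution can be rounded to a half-integral one. The minimality of $h$ forces the rounded solution to have the same height.

### 3.1 Rounding

**Lemma 3.2.** *Let $M$ be a $\{0,\pm1\}$-matrix with at most two nonzero entries in each column, and let $Mz=0$. Then the polytope*
$$Q=\{z'\mid Mz'=0,\ \lfloor z\rfloor\le z'\le\lceil z\rceil\}$$
*contains a half-integral point $z^*$ with the following property. If $M_F$ consists of the columns indexed by the set $F$ of nonintegral coordinates of $z^*$, then $M_F$ has exactly two nonzero entries in each column, and zero or two in each row.*

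*Proof.* Let $z^*$ be a vertex of $Q$. The coordinates in $F$ lie strictly between their bounds, so the columns of $M_F$ are linearly independent. Hence $M_F$ has at least $|F|$ nonzero rows. Since $M_Fz^*_F$ is integral, each of these rows has at least two nonzero entries. But $M_F$ has at most $2|F|$ nonzero entries. So every column and every nonzero row has exactly two.

The nonzero rows of $M_F$ thus form, up to permutations, a nonsingular block diagonal matrix whose blocks are signed incidence matrices of cycles. The determinant of a block is a nonzero sum of two terms $\pm1$, so it is $\pm2$. By Cramer's rule, $z^*$ is half-integral. □

### 3.2 Sum and difference

We begin the proof of Proposition 3.1. Apply Lemma 2.3 to $(A,x)$, obtaining a system $(U_A,\sigma)$, a solution $\xi$ and a function $\ell_A$. Apply it also to $(B,y)$, obtaining $(U_B,\tau)$, $\eta$ and $\ell_B$. By part (1), and by part (2) applied to $\xi$ and $\eta$ themselves, $(\xi,\eta)$ is an optimal allocation of height at most $h$. The choice of $h$ gives

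$$\max(\xi,\eta)=h. \tag{3.2}$$

Introduce the vector $z=(z^+,z^-)$, where $z^+=\xi+\eta$ and $z^-=\xi-\eta$. For arbitrary real vectors, this invertible change of variables satisfies

$$|\xi|+|\eta|=\max(|z^+|,|z^-|),\qquad 2\max(|\xi|,|\eta|)=|z^+|+|z^-|. \tag{3.3}$$

The two conservation systems become
$$\sum_{e\in\delta v}\sigma(v,e)\bigl(z^+(e)+z^-(e)\bigr)=0\quad(v\in U_A),$$
$$\sum_{e\in\delta v}\tau(v,e)\bigl(z^+(e)-z^-(e)\bigr)=0\quad(v\in U_B).$$
At each node $v\in U_A\cap U_B$, replace the two equations by half their sum and half their difference. With $I=\{e\in\delta v\mid\sigma(v,e)=\tau(v,e)\}$ and $J=\delta v\setminus I$, the new equations are
$$\sum_{e\in I}\sigma(v,e)z^+(e)+\sum_{e\in J}\sigma(v,e)z^-(e)=0,$$
$$\sum_{e\in I}\sigma(v,e)z^-(e)+\sum_{e\in J}\sigma(v,e)z^+(e)=0.$$
Write the resulting equivalent system as $Mz=0$. Each row belongs to a node of $U_A\cup U_B$, and:

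(3.4) For $v\in U_A\cup U_B$, each variable $z^\pm(e)$ with $e\in\delta v$ occurs in exactly one row of $v$, with coefficient $\pm1$. No other variable occurs in the rows of $v$.

Since an edge has two ends, Lemma 3.2 applies to $M$ and $z$. Let $Q$, $z^*$ and $F$ be as given there. Then:

(3.5) For each node $v$, an even number of the coordinates $z^{*\pm}(e)$ $(e\in\delta v)$ are nonintegral.

Indeed, if $v\in U_A\cup U_B$, then by (3.4) this is the number of nonzero entries of $M_F$ in the rows of $v$, which is even. Otherwise the columns of these coordinates have at most one nonzero entry, so none of them belongs to $F$.

### 3.3 Perturbation

Put $z_\theta=z+\theta(z^*-z)$, and let $(\xi_\theta,\eta_\theta)$ be the corresponding solutions of the two conservation systems. The integral coordinates of $z$ do not move, and the others start strictly between their bounds. So $z_\theta\in Q$ for $-\varepsilon\le\theta\le1$ if $\varepsilon>0$ is small. We claim that, for sufficiently small $\varepsilon$:

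(3.6) $(|\xi_\theta|,|\eta_\theta|)$ is an optimal allocation whenever $|\theta|\le\varepsilon$.

*Proof.* We have $|z^\pm|\le c$. As $c$ is integral and $z_\theta\in Q$, also $|z_\theta^\pm|\le c$. By (3.3), the pair is an allocation.

Suppose that $x(e)=0$. Then $h(e)$ is an integer by (3.1). Moreover $\xi(e)=0$, so $\eta(e)=h(e)$ by (3.2). Thus $z^+(e)$ and $z^-(e)$ are integers and do not move, whence $\xi_\theta(e)=0$. In the same way, $y(e)=0$ implies $\eta_\theta(e)=0$.

Lemma 2.3 (2) now shows that the allocation has value $\ell_A(\xi_\theta)+\ell_B(\eta_\theta)$. This affine function of $\theta\in[-\varepsilon,\varepsilon]$ attains its maximum at $\theta=0$, so it is constant. □

By (3.3),
$$h_\theta:=\max(|\xi_\theta|,|\eta_\theta|)=\tfrac12\bigl(|z_\theta^+|+|z_\theta^-|\bigr).$$
No coordinate takes both positive and negative values on $Q$. Hence $h_\theta$ is affine in $\theta$ on the whole interval $[-\varepsilon,1]$, and by (3.2) it has the form $h_\theta=h+\theta\Delta$.

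By (3.6), both $h+\varepsilon\Delta$ and $h-\varepsilon\Delta$ are heights of optimal allocations. If $\Delta\ne0$, one of them is lexicographically smaller than $h$, which is impossible. So $\Delta=0$, and
$$4h=4h_1=|2z^{*+}|+|2z^{*-}|.$$
This vector is integral because $z^*$ is half-integral. By (3.5), its sum over the edges at any node is even. This proves Proposition 3.1, and with it Theorems 1.3, 1.2 and 1.1. □

## 4 Concluding remarks

We never need the rounded point $z^*$ to describe an optimal allocation. Optimality is used only near $\theta=0$, and $z^*$ serves only to evaluate $h$. For this reason the local statement of Lemma 2.3 suffices, and the minimum cuts never have to be updated.

The argument does not exploit the Euler condition. For two commodities, one exploits it by rounding $z^\pm(e)$ to integers of the same parity as $c(e)$. Such a rounding may carry a coordinate across zero, and then the height is no longer affine. So the method, as it stands, does not reach half-integrality under the Euler condition.

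## References

[1] M. L. Balinski, Integer programming: methods, uses, computation, *Management Science* **12** (1965), 253–313.

[2] B. V. Cherkassky, A solution of a problem on multicommodity flows in a network, *Ekonomika i Matematicheskie Metody* **13** (1977), 143–151 (in Russian).

[3] H. Hirai, Bounded fractionality of the multiflow feasibility problem for demand graph $K_3+K_3$ and related maximization problems, RIMS-Preprint 1645, 2008 (revised 2010).

[4] H. Hirai, The maximum multiflow problems with bounded fractionality, *Mathematics of Operations Research* **39** (2014), 60–104.

[5] A. V. Karzanov, Undirected multiflow problems and related topics – some recent developments and results, in: *Proceedings of the International Congress of Mathematicians* (Kyoto, 1990), Volume II, 1991, 1561–1571.

[6] A. V. Karzanov, Minimum cost multiflows in undirected networks, *Mathematical Programming* **66** (1994), 313–325.

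[7] M. A. Babenko and A. V. Karzanov, On min-cost multiflow problem in node-capacitated undirected networks, arXiv:1001.0125, 2010.

[8] S. Liu, Z. Li and B. Li, A transcript inequality and a contraction bound for undirected multiple-unicast networks, arXiv:2612.30597, 2026. (The result of Li and Liu is cited there as Corollary 3.2 of reference 18.)

[9] M. V. Lomonosov, Combinatorial approaches to multiflow problems, *Discrete Applied Mathematics* **11** (1985), 1–93.

[10] L. Lovász, On some connectivity properties of Eulerian graphs, *Acta Mathematica Academiae Scientiarum Hungaricae* **28** (1976), 129–138.

[11] M. Sakarovitch, Two commodity network flows and linear programming, *Mathematical Programming* **4** (1973), 1–20.

[12] A. Schrijver, *Combinatorial Optimization: Polyhedra and Efficiency*, Springer, Berlin, 2003.

[13] P. D. Seymour, A short proof of the two-commodity flow theorem, *Journal of Combinatorial Theory, Series B* **26** (1979), 370–371.
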